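# A Short Stability Proof for Decentralized Real-Time Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the stability theorem of Stomberg, Engelmann, Diehl, and Faulwasser for decentralized Real-Time Iterations (RTIs) in distributed Nonlinear Model Predictive Control (NMPC). We treat one iteration of their bi-level optimizer as a single smooth map. Its Jacobian at the solution is a power of the inner iteration matrix, and one algebraic identity shows that these powers decay. In closed loop, the inequalities that make the region of attraction invariant already imply exponential stability. The iteration bound, the sampling threshold, and the region of attraction of the original theorem are retained. No convergence, sensitivity, or RTI stability theorem is invoked.

## I. Introduction

Cooperative distributed NMPC lets the subsystems of a network solve a common Optimal Control Problem (OCP) by exchanging messages with their neighbors. Only a few optimizer iterations fit into a sampling interval. As in centralized RTI schemes [3], stability must therefore be established for the plant and the optimizer together.

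For centralized control, Zanelli, Tran-Dinh, and Diehl [2] do so for q-linearly convergent optimizers, and related small-gain analyses appear in [4], [5]. For distributed control, [6] bounds the optimizer error, and [7] proves stability of an asynchronous sensitivity-based scheme. We are concerned with the result of Stomberg, Engelmann, Diehl, and Faulwasser [1, Thm. 2]. It guarantees local exponential stability for decentralized Sequential Quadratic Programming (dSQP) [8], where each Quadratic Program (QP) receives a fixed number of iterations of the Alternating Direction Method of Multipliers (ADMM).

The proof in [1] is the only one known to us. It compares each dSQP iterate with the exact solution of the current QP. This requires quadratic convergence of exact SQP, a linear convergence theorem for ADMM [9], and repeated use of Fiacco's sensitivity theorem [10]. Stability is then imported from [2], where a Lyapunov function is constructed for an auxiliary positive system.

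This note makes two simplifications. First, we differentiate the dSQP iteration at its fixed point. The point at which the QP is formed has no first-order effect, so the exact QP solution never has to be introduced, and only a linear iteration remains. Second, we scale the plant and optimizer errors so that the claimed region of attraction becomes a unit box. The estimates that prove its invariance then show that the larger error contracts every two steps. Besides elementary calculus and compactness, we use only Grönwall's inequality and the Karush-Kuhn-Tucker (KKT) conditions of a convex QP.

The underlying techniques are classical. Differentiating a Newton method with truncated inner iterations is how Newton-SOR methods are analyzed in [11, Ch. 10]. ADMM on a fixed active set is studied as a matrix recurrence in [12] and in [1], and [13] derives strict contraction from a positive definite reduced Hessian and independent constraint gradients. Our identity (15) is a variant of the standard ADMM energy estimate [14, App. A]. Max-type Lyapunov functions are common in small-gain theory [15].

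Section II fixes the setting, and Section III proves stability for any contracting optimizer. Section IV shows that dSQP contracts. Section V combines the two results.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal B(x,r)$ for closed balls, $\oplus$ for the Minkowski sum, and $(x,y)$ for stacked vectors. The Jacobian of $F$ with respect to $p$ is $\partial_pF$. An index set in a subscript selects components.

## II. Problem Statement

The network has the centralized dynamics $\dot x=f^{\mathrm c}(x,u)$. Holding $u$ constant over the sampling interval $\delta>0$ gives the transition map $f^\delta(x,u)$. As in [1], $\delta$ is fixed first, and all constants refer to the OCP designed for it. Once each subsystem holds copies of its neighbors' trajectories, this OCP reads

$$
V(x)\doteq\min_z f(z)\quad\text{s.t.}\quad g(z,x)=0\;|\;\nu,\quad h(z)\le0\;|\;\mu,\quad Ez=c\;|\;\lambda. \tag{1}
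$$

The functions $f,g,h$ separate over the subsystems, and $Ez=c$ matches copies with originals. The measured state $x$ enters only as an additive term in the initial conditions contained in $g$. Hence $\nabla g\doteq\nabla_zg$ does not depend on $x$.

Let $L$ be the Lagrangian of (1), and write $p=(z,\nu,\mu,\lambda)$ with $z\in\mathbb R^n$. For $x$ in a closed set $\mathbb X_0$ of feasible states, let $\bar p(x)$ be a globally optimal primal-dual point. A matrix $M_{u,p}$ of norm one extracts the first input from $p$.

Denote one optimizer iteration at state $x$ by $p\mapsto F(x,p)$. The RTI scheme performs $k_{\max}\ge1$ warm-started iterations per control step, which gives the system-optimizer dynamics

$$
x_+=f^\delta(x,M_{u,p}p),\qquad p_+=F(x_+,\cdot)^{k_{\max}}(p). \tag{2}
$$

The hypotheses of [1, Thm. 2] are $\bar p(0)=0$, which we assume throughout, and the following three assumptions.

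**Assumption 1 (Value function).** The function $V$ is continuous on $\mathbb X_0$. There are positive constants $a_1,a_2,a_3,\bar V,L_{V,x},\hat r_x$ such that, on $\mathbb X_{\bar V}\doteq\{x\mid V(x)\le\bar V\}$,

$$
a_1\|x\|^2\le V(x)\le a_2\|x\|^2,\qquad V\big(f^\delta(x,M_{u,p}\bar p(x))\big)\le V(x)-\delta a_3\|x\|^2, \tag{3}
$$

and $\sqrt V$ is $L_{V,x}$-Lipschitz. Moreover, $\mathbb X_{\bar V}\oplus\mathcal B(0,\hat r_x)\subseteq\mathbb X_0$. □

Thus $\mathbb X_{\bar V}$ is compact, and every $x$ with $V(x)<\bar V$ is an interior point. We disregard the vacuous case $\mathbb X_{\bar V}=\emptyset$. By (3), nominal trajectories converge to the origin, which is therefore an interior point of $\mathbb X_{\bar V}$.

**Assumption 2 (Lipschitz dynamics).** We have $f^{\mathrm c}(0,0)=0$. There are positive constants $r_p',\varrho,L_x^{\mathrm c},L_u^{\mathrm c}$ such that

$$
\|f^{\mathrm c}(x',u')-f^{\mathrm c}(x,u)\|\le L_x^{\mathrm c}\|x'-x\|+L_u^{\mathrm c}\|u'-u\|
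$$

for states in $\mathbb X_{\bar V}\oplus\mathcal B(0,\varrho)$ and inputs in $M_{u,p}\big(\bar p(\mathbb X_{\bar V})\oplus\mathcal B(0,r_p')\big)$. □

**Assumption 3 (Regularity).** The functions $f,g,h$ are $C^3$. For each $x\in\mathbb X_{\bar V}$, $p^\star=\bar p(x)$ is a KKT point of (1). With $\mathcal A$ and $\mathcal I$ denoting its active and inactive inequalities,

1. $\mu^\star_{\mathcal A}>0$;
2. $H\doteq\nabla^2_{zz}L(p^\star)$ is positive definite on $\ker\nabla g(z^\star)^\top$;
3. the rows of $E$ and of the Jacobian $J$ of $(g,h_{\mathcal A})$ with respect to $z$ at $z^\star$ are jointly linearly independent. □

## III. Centralized Real-Time Iterations

This section uses two properties, which Section IV establishes for dSQP. For some $L_{p,x},\hat r_p>0$ and $a_p\in(0,1)$,

$$
\|\bar p(x')-\bar p(x)\|\le L_{p,x}\|x'-x\|\qquad\forall x,x'\in\mathbb X_{\bar V}, \tag{4}
$$

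$$
\|F(x,p)-\bar p(x)\|\le a_p\|p-\bar p(x)\|\qquad\forall x\in\mathbb X_{\bar V},\ p\in\mathcal B(\bar p(x),\hat r_p). \tag{5}
$$

We begin with a standard estimate, cf. [2, Prop. 14].

**Lemma 1 (Sampled dynamics).** Let Assumptions 1–2 and (4) hold. There is $\delta_1>0$ such that, with $L_x\doteq e^{L_x^{\mathrm c}\delta_1}L_x^{\mathrm c}$ and $L_u\doteq e^{L_x^{\mathrm c}\delta_1}L_u^{\mathrm c}$,

$$
\|f^\delta(x,u)-x\|\le\delta(L_x\|x\|+L_u\|u\|), \tag{6a}
$$

$$
\|f^\delta(x,u')-f^\delta(x,u)\|\le\delta L_u\|u'-u\| \tag{6b}
$$

whenever $\delta\le\delta_1$, $x\in\mathbb X_{\bar V}$, and $u,u'\in M_{u,p}\mathcal B(\bar p(x),r_p')$. □

*Proof.* The domain in Assumption 2 is bounded and contains $(0,0)$. On it, $\|f^{\mathrm c}(x,u)\|\le L_x^{\mathrm c}\|x\|+L_u^{\mathrm c}\|u\|\le m$ for some $m>0$. The trajectory $\phi_u$ starting from $x$ therefore stays in this domain up to time $\delta_1\doteq\varrho/m$.

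By Grönwall's inequality, $\psi(0)=0$ and $\|\dot\psi\|\le L_x^{\mathrm c}\|\psi\|+b$ imply $\|\psi(\delta)\|\le\delta e^{L_x^{\mathrm c}\delta}b$. For (6a), take $\psi=\phi_u-x$ and $b=\|f^{\mathrm c}(x,u)\|$. For (6b), take $\psi=\phi_{u'}-\phi_u$ and $b=L_u^{\mathrm c}\|u'-u\|$. ∎

**Remark 1 (Input range).** In [1, Ass. 4], the admissible inputs are indexed by the same letter as the state. Assumption 2 spells out the range used to obtain (6). Nothing below depends on this reading: we use only (6), which is the defining property of $\delta_1$ in [1]. □

Fix any $\delta_1$ with property (6), and put

$$
\bar a\doteq a_3/a_2,\qquad r_{\bar V}\doteq\sqrt{\bar V/a_1},\qquad \eta\doteq L_x+L_uL_{p,x}.
$$

For a radius $\tilde r_p>0$, define

$$
\Sigma\doteq\{(x,p)\mid x\in\mathbb X_{\bar V},\ \|p-\bar p(x)\|\le\tilde r_p\},\qquad R\doteq\tilde r_p+\delta L_{p,x}(\eta r_{\bar V}+L_u\tilde r_p).
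$$

The number $R$ will bound the error of the warm start.

**Lemma 2 (RTI stability).** Let Assumptions 1–2, (4), and (5) hold. If $\delta\le\delta_1$ and

$$
\tilde r_p\le\min\Big\{r_p',\ \frac{\bar a\sqrt{\bar V}}{2L_{V,x}L_u}\Big\},\qquad R\le\hat r_p,\qquad a_pR\le\tilde r_p, \tag{7}
$$

then $\Sigma$ is a forward invariant neighborhood of the origin for (2), and the origin is exponentially stable on $\Sigma$. □

*Proof.* Introduce the scaled errors

$$
v\doteq\sqrt{V(x)/\bar V},\qquad e\doteq\|p-\bar p(x)\|/\tilde r_p,\qquad W\doteq\max\{v,e\},
$$

so that $\Sigma=\{W\le1\}$. For $x\in\mathbb X_{\bar V}$, (3), (4), and $\bar p(0)=0$ give

$$
\|x\|\le r_{\bar V}v,\qquad\|p\|\le L_{p,x}r_{\bar V}v+\tilde r_pe. \tag{8}
$$

Conversely, $v\le\sqrt{a_2/\bar V}\,\|x\|$ and $\tilde r_pe\le\|p\|+L_{p,x}\|x\|$. Hence $\Sigma$ is a neighborhood of the origin on which $W$ lies between two positive multiples of $\|(x,p)\|$. It suffices to show that $W$ is nonincreasing and decays geometrically. Let $(x,p)\in\Sigma$.

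(a) *System.* Let $x_+^\star\doteq f^\delta(x,M_{u,p}\bar p(x))$. By (3), $x_+^\star\in\mathbb X_{\bar V}$ and $0\le V(x_+^\star)\le(1-\delta\bar a)V(x)$. Applying this to any $x\ne0$ shows that $\delta\bar a\le1$. Since $1-\delta\bar a<(1-\delta\bar a/2)^2$, we have

$$
\theta\doteq\sqrt{1-\delta\bar a}+\delta\bar a/2<1.
$$

Let $x'$ be a point of the segment $[x_+^\star,x_+]$ that belongs to $\mathbb X_{\bar V}$. Then $\|x'-x_+^\star\|\le\delta L_u\tilde r_pe$ by (6b). The Lipschitz bound on $\sqrt V$ and (7) yield

$$
\sqrt{V(x')/\bar V}\le\sqrt{1-\delta\bar a}\;v+\tfrac12\delta\bar a\,e\le\theta W<1.
$$

Thus $x'$ is interior to $\mathbb X_{\bar V}$. The set of such $x'$ is nonempty, closed, and relatively open, so it is the whole segment. In particular, $x_+\in\mathbb X_{\bar V}$ and

$$
v_+\le\theta W. \tag{9}
$$

(b) *Optimizer.* By (6a) and (8), $\|x_+-x\|\le\delta(\eta r_{\bar V}v+L_u\tilde r_pe)$. Hence (4) gives

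$$
\|p-\bar p(x_+)\|\le\tilde r_pe+\delta L_{p,x}(\eta r_{\bar V}v+L_u\tilde r_pe)\le R\le\hat r_p.
$$

Therefore (5) applies at $x_+$ to all $k_{\max}$ iterations, and $e_+\le\kappa e+\kappa'v$ with

$$
\kappa\doteq a_p(1+\delta L_{p,x}L_u),\qquad\kappa'\doteq a_p\delta L_{p,x}\eta r_{\bar V}/\tilde r_p>0.
$$

Since $\kappa+\kappa'=a_pR/\tilde r_p\le1$, we obtain $\kappa<1$ and

$$
e_+\le\kappa e+(1-\kappa)v. \tag{10}
$$

(c) *Two steps.* Inequalities (9)–(10) give $W_+\le W$, so $\Sigma$ is invariant. Applying them once more gives $v_{++}\le\theta W$ and $e_{++}\le\vartheta W$, where $\vartheta\doteq\kappa+(1-\kappa)\theta\in[\theta,1)$. Thus $W(t)\le\vartheta^{\lfloor t/2\rfloor}W(0)$ at every control step $t$. ∎

**Remark 2 (Relation to [2]).** The one-step estimates in (a) and (b) are rescaled versions of [2, Prop. 20]. The segment argument justifies using the Lipschitz bound on $\sqrt V$ at $x_+$. Step (c) replaces the Lyapunov construction in [2, Thms. 23–25] and needs no further restriction on $\delta$. □

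## IV. Decentralized Sequential Quadratic Programming

At the outer iterate $\hat p=(\hat z,\hat\nu,\hat\mu,\hat\lambda)$, dSQP evaluates $\hat H\doteq\nabla_{zz}^2L(\hat p)$ and forms

$$
\begin{aligned}
q(y)&\doteq\tfrac12(y-\hat z)^\top\hat H(y-\hat z)+\nabla f(\hat z)^\top(y-\hat z),\\
\mathbb Z&\doteq\{y\mid g(\hat z,x)+\nabla g(\hat z)^\top(y-\hat z)=0,\ \ h(\hat z)+\nabla h(\hat z)^\top(y-\hat z)\le0\}.
\end{aligned}
$$

Starting from $(z,\gamma)=(\hat z,E^\top\hat\lambda)$, it performs $l_{\max}\ge1$ ADMM iterations with penalty $\rho>0$:

$$
(y,\nu^+,\mu^+)\leftarrow\min_{y\in\mathbb Z}\ q(y)+\gamma^\top(y-z)+\tfrac\rho2\|y-z\|^2, \tag{11a}
$$

$$
(z^+,\lambda^+)\leftarrow\min_{Ez'=c}\ \gamma^\top(y-z')+\tfrac\rho2\|y-z'\|^2, \tag{11b}
$$

$$
\gamma^+=\gamma+\rho(y-z^+). \tag{11c}
$$

The arrows assign primal-dual solutions. Only (11b) requires communication between neighbors.

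Stationarity in (11b) states that $\gamma^+=E^\top\lambda^+$. Hence $\gamma=E^\top\lambda$ throughout, and (11b)–(11c) reduce to

$$
z^++E^\top\lambda^+/\rho=y+E^\top\lambda/\rho,\qquad Ez^+=c. \tag{12}
$$

As $E$ has full row rank, (12) determines $(z^+,\lambda^+)$ as an affine function of $(y,\lambda)$. One ADMM iteration is thus a map $p^+=G(x,\hat p,p)$, defined wherever (11a) has a unique primal-dual solution. One dSQP iteration is

$$
F(x,\hat p)=G(x,\hat p,\cdot)^{l_{\max}}(\hat p).
$$

### A. Outer Linearization

Fix $x_0\in\mathbb X_{\bar V}$ and $p^\star=\bar p(x_0)$, with $H,J,\mathcal A,\mathcal I$ as in Assumption 3. Write $\xi\doteq(\nu,\mu_{\mathcal A})$ and

$$
K\doteq\begin{bmatrix}H+\rho I&J^\top\\J&0\end{bmatrix}.
$$

This matrix is invertible. Indeed, $K(y,\xi)=0$ implies $Jy=0$ and $y^\top(H+\rho I)y=0$, so $y=0$ and then $\xi=0$. The following equations therefore define a linear map $B:\Delta p\mapsto\Delta p^+$:

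$$
(H+\rho I)\Delta y+J^\top\Delta\xi^+=\rho\Delta z-E^\top\Delta\lambda,\qquad J\Delta y=0,\qquad\Delta\mu^+_{\mathcal I}=0, \tag{13a}
$$

$$
\Delta z^++E^\top\Delta\lambda^+/\rho=\Delta y+E^\top\Delta\lambda/\rho,\qquad E\Delta z^+=0. \tag{13b}
$$

**Lemma 3 (dSQP Jacobian).** Under Assumption 3, $F$ is well defined and $C^1$ near $(x_0,p^\star)$. Moreover, $F(x_0,p^\star)=p^\star$ and $\partial_pF(x_0,p^\star)=B^{l_{\max}}$. □

*Proof.* We show that (a) $G$ is smooth near the base point $(x,\hat p,p)=(x_0,p^\star,p^\star)$ and that (b) it is insensitive to $\hat p$ there. Then (c) we apply the chain rule.

(a) Let $\varphi\doteq(g,h_{\mathcal A})$, and let $\hat J$ be its Jacobian with respect to $z$ at $\hat z$. Consider the linear system in $(y,\xi^+)$

$$
\begin{aligned}
\nabla f(\hat z)+\hat H(y-\hat z)+\hat J^\top\xi^++E^\top\lambda+\rho(y-z)&=0,\\
\varphi(\hat z,x)+\hat J(y-\hat z)&=0.
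\end{aligned} \tag{14}
$$

Its coefficients are $C^1$ in $(x,\hat p,p)$. At the base point its matrix is $K$, and its solution is $(z^\star,\xi^\star)$ by the KKT conditions of (1). Nearby it therefore has a unique solution, which is $C^1$.

Four open conditions hold at the base point and hence nearby: $\mu^+_{\mathcal A}>0$; the linearized inequalities in $\mathcal I$ are strict at $y$; $\hat J$ has full row rank; and $\hat H$ is positive definite on $\ker\nabla g(\hat z)^\top$. By the first two, the solution of (14), together with $\mu^+_{\mathcal I}=0$, is a KKT point of (11a). By the last two, (11a) is strictly convex on its feasible set, and this KKT point is its unique primal-dual solution. With (12), we conclude that $G$ is $C^1$ near the base point and that $G(x_0,p^\star,p^\star)=p^\star$.

(b) At the base point, differentiate the left-hand sides of (14) with respect to $\hat p$, keeping $(y,\xi^+)=(z^\star,\xi^\star)$ fixed. All terms that retain the factor $y-\hat z$ vanish. The remaining terms are

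$$
\Big(\nabla^2f(z^\star)+\sum_j\xi_j^\star\nabla_{zz}^2\varphi_j(z^\star,x_0)-H\Big)\Delta\hat z=0,\qquad(J-J)\Delta\hat z=0.
$$

Since $K$ is invertible and (12) does not contain $\hat p$, we get $\partial_{\hat p}G=0$. Differentiating (14) and (12) with respect to $p$ gives (13), that is, $\partial_pG=B$.

(c) Let $p^0=\hat p$ and $p^{l+1}=G(x,\hat p,p^l)$. By induction, each $p^l$ is a $C^1$ function of $(x,\hat p)$ near $(x_0,p^\star)$. At that point, $p^l=p^\star$ and $\partial_{\hat p}p^{l+1}=B\,\partial_{\hat p}p^l=B^{l+1}$. ∎

### B. Inner Contraction

The right-hand sides of (13) depend on $\Delta p$ only through

$$
w=(\Delta z,\sigma)\doteq\Pi\Delta p,\qquad\sigma\doteq E^\top\Delta\lambda/\rho.
$$

This vector ranges over $\mathbb W\doteq\mathbb R^n\times\operatorname{range}E^\top$. To state the iteration bound of [1], let $M_{\rm avg}\doteq I-E^\top(EE^\top)^{-1}E$ and

$$
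D\doteq\rho K^{-1}\begin{bmatrix}I&-I\\0&0\end{bmatrix},\qquad
D_1\doteq\begin{bmatrix}M_{\rm avg}\\\rho(EE^\top)^{-1}E\end{bmatrix}\begin{bmatrix}I&I\end{bmatrix},\qquad
A\doteq\begin{bmatrix}M_{\rm avg}\\I-M_{\rm avg}\end{bmatrix}\begin{bmatrix}T&I-T\end{bmatrix},
$$

where $T$ is the upper left $n\times n$ block of $D$. Solving (13) gives

$$
(\Delta y,\Delta\xi^+)=Dw,\qquad(\Delta z^+,\Delta\lambda^+)=D_1(\Delta y,\sigma),\qquad\Pi B=A\Pi.
$$

Set $d_1\doteq\|D_1\|$, $d_2\doteq\|D\|$, and

$$
c_1\doteq\|\Pi\|=\max\{1,\|E^\top\|/\rho\},\qquad c_2\doteq d_1+d_1d_2+d_2,\qquad a_w\doteq\max_{w\in\mathbb W,\ \|w\|=1}\|Aw\|.
$$

**Lemma 4 (ADMM contraction).** Under Assumption 3, $a_w<1$, and $\|B^l\|\le c_1c_2a_w^{\,l-1}$ for all $l\ge1$. □

*Proof.* The two summands on the left of (13b) are orthogonal, so $\|Aw\|=\|\Delta y+\sigma\|$. Multiplying the first equation of (13a) by $\Delta y^\top/\rho$ gives

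$$
\Delta y^\top\sigma=\Delta y^\top\Delta z-\|\Delta y\|^2-\Delta y^\top H\Delta y/\rho.
$$

Expanding $\|\Delta y+\sigma\|^2$ and substituting, we obtain

$$
\|Aw\|^2=\|w\|^2-\|\Delta y-\Delta z\|^2-\frac2\rho\,\Delta y^\top H\Delta y. \tag{15}
$$

Now $J\Delta y=0$, and $H$ is positive definite on $\ker J$. Hence $\|Aw\|<\|w\|$ unless $\Delta y=\Delta z=0$. In that case, (13a) reads $J^\top\Delta\xi^++E^\top\Delta\lambda=0$, and linear independence forces $\Delta\lambda=0$, that is, $w=0$. Compactness of the unit sphere of $\mathbb W$ yields $a_w<1$.

By the triangle inequality,

$$
\|B\Delta p\|\le\|\Delta\xi^+\|+d_1(\|\Delta y\|+\|\sigma\|)\le c_2\|\Pi\Delta p\|. \tag{16}
$$

As $\Pi B=A\Pi$, it follows that $\|B^l\Delta p\|\le c_2\|\Pi B^{l-1}\Delta p\|\le c_2a_w^{\,l-1}c_1\|\Delta p\|$. ∎

### C. Optimizer Convergence with Fixed Inner Iterations

Given $a\in(0,1)$, we require

$$
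c_1\,c_2(x)\,a_w(x)^{\,l_{\max}-1}\le a\qquad\forall x\in\mathbb X_{\bar V}. \tag{17}
$$

Taking logarithms turns this into the bound $l_{\max}\ge1+\max\{0,\lceil\log_{a_w}(a/(c_1c_2))\rceil\}$ of [1].

**Remark 3 (The constants in [1]).** In [1], $d_2$ and $a_w$ are maximized over linearization points in a ball around $p^\star$. We need only their values at the center, so every $l_{\max}$ admitted there satisfies (17).

Furthermore, [1, Lem. 6] writes the contraction factor as $\|A\|$. This must be read as the norm on $\mathbb W$, the space of ADMM errors. There is no strict contraction on all of $\mathbb R^{2n}$, because $TJ^\top=0$ gives $\|Aw\|=\|w\|$ for $w=(0,J^\top\xi)$. □

**Theorem 1 (Uniform dSQP convergence).** Let Assumptions 1 and 3 hold, and let $\bar p$ be continuous on $\mathbb X_{\bar V}$. Let $0<a<a_p<1$, and let $l_{\max}$ satisfy (17). Then (4) and (5) hold for some $L_{p,x},\hat r_p>0$. □

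*Proof.* The graph $\Gamma\doteq\{(x,\bar p(x))\mid x\in\mathbb X_{\bar V}\}$ is compact. By Lemmas 3 and 4, each of its points has an open neighborhood on which $F$ is $C^1$ and $\|\partial_pF\|<a_p$. The union of these neighborhoods contains a compact tube $\Gamma\oplus\mathcal B(0,\hat r_p)$ with $\hat r_p>0$. Since $F(x,\bar p(x))=\bar p(x)$, the mean value inequality gives (5).

Let $m$ bound $\|\partial_xF\|$ on the tube. By uniform continuity, there is $r>0$ such that the points of $\Gamma$ above $x$ and $x'$ are at most $\hat r_p$ apart whenever $\|x'-x\|\le r$. The segment between them then lies in the tube, and the mean value inequality for $F$ gives

$$
\|\bar p(x')-\bar p(x)\|\le m\|x'-x\|+a_p\|\bar p(x')-\bar p(x)\|.
$$

This proves (4) for $\|x'-x\|\le r$. For all other pairs, boundedness of $\bar p$ suffices. ∎

The first paragraph of the proof, applied to a single state, also gives [1, Thm. 1]. Moreover, (17) can always be met. For continuous $\bar p$, the condition $\mu^\star_{\mathcal A}>0$ makes the active set locally constant in $x$. Thus $a_w$ and $c_2$ are continuous and attain their maxima on $\mathbb X_{\bar V}$.

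## V. Decentralized Real-Time Iterations

We now recall the sampling threshold $\bar\delta$ of [1, Eq. (31)]. It is built from constants satisfying (4) and (5). If $\bar p$ is discontinuous, no finite $L_{p,x}$ exists and the formula certifies no sampling interval, so we put $\bar\delta\doteq0$.

Otherwise, Theorem 1 supplies such constants, and any valid choice may be used. This includes the choice $\hat r_p=\min_x\varepsilon(x)$ and $a_p=\max_x\bar a_p(x)$ of [1], where $\varepsilon(x)$ and $\bar a_p(x)$ are pointwise convergence radii and contraction factors. Take $r_x,r_p>0$ with $r_p\le r_p'$ and $r_p+L_{p,x}r_x\le\hat r_p$. The radii of [1] satisfy these inequalities. Define

$$
\begin{aligned}
\tilde r_p&\doteq\min\Big\{r_p,\ \frac{\bar a\sqrt{\bar V}}{2L_{V,x}L_u}\Big\},\qquad\bar\delta\doteq\min\{\delta_3,\delta_4',\delta_5\},\\
\delta_3&\doteq\min\Big\{\delta,\ \delta_1,\ \frac{r_x}{\eta r_{\bar V}+L_ur_p},\ \frac{(1-a_p)r_p}{a_pL_{p,x}(\eta r_{\bar V}+L_ur_p)}\Big\},\\
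\delta_4'&\doteq\frac{(1-\kappa_3)\tilde r_p}{a_pL_{p,x}\eta r_{\bar V}},\qquad
\delta_5\doteq\frac{(1-\kappa_3)\bar a\sqrt{a_1}}{4a_pL_{p,x}\eta L_{V,x}L_u},
\end{aligned} \tag{18}
$$

where $\kappa_3\doteq a_p(1+\delta_3L_{p,x}L_u)$.

**Theorem 2 (Decentralized RTI stability [1, Thm. 2]).** Let Assumptions 1–3 hold and let $\bar p(0)=0$. Let $0<a<a_p<1$. In each control step, run dSQP with $k_{\max}\ge1$ outer iterations and with $l_{\max}$ inner iterations satisfying (17). If $\delta\le\bar\delta$, then the origin is a locally exponentially stable equilibrium of (2) with region of attraction

$$
\Sigma=\{(x,p)\mid x\in\mathbb X_{\bar V},\ \|p-\bar p(x)\|\le\tilde r_p\}.\qquad\square
$$

*Proof.* As $\bar\delta\ge\delta>0$, the map $\bar p$ is continuous, and Theorem 1 provides (4) and (5). From $\delta\le\bar\delta\le\delta_3\le\delta$ we get $\delta_3=\delta\le\delta_1$. The first condition in (7) holds by the definition of $\tilde r_p$. The third entry of $\delta_3$ gives

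$$
R\le r_p+L_{p,x}r_x\le\hat r_p.
$$

Finally, $\delta\le\delta_4'$ gives

$$
a_pR=\kappa_3\tilde r_p+\delta a_pL_{p,x}\eta r_{\bar V}\le\tilde r_p.
$$

Thus (7) holds, and Lemma 2 applies. ∎

The proof does not use $\delta_5$, which can therefore be dropped from (18).

**Remark 4 (Continuity of $\bar p$).** In [1], (4) is inferred from Assumption 3 by sensitivity analysis. That argument follows one local branch of KKT points, so it presupposes that $\bar p$ does not jump between branches. Regularity alone does not exclude jumps, as $\min_z\,(z^2-1)^2+xz$ shows at $x=0$. Continuity is thus implicit in the threshold of [1], and Theorem 1 shows that nothing more is needed for that threshold to be well defined. □

**Remark 5 (Arbitrary $l_{\max}$).** Condition (17) serves only to obtain contraction in the Euclidean norm. For continuous $\bar p$, choose $\omega>0$ so large that $a\doteq\max_x(a_w+c_2/\omega)<1$, and define the norm $|p|\doteq\|p\|+\omega\|\Pi p\|$. By (16) and $\Pi B=A\Pi$,

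$$
|B\Delta p|\le(c_2+\omega a_w)\|\Pi\Delta p\|\le a|\Delta p|.
$$

Since $\|p\|\le|p|$, the proofs of Lemma 2 and Theorems 1–2 remain valid when all primal-dual distances are measured in $|\cdot|$. With $\Sigma$ and the constants in (18) taken in this norm, Theorem 2 therefore holds for every $l_{\max}\ge1$. The resulting threshold $\bar\delta$ may be much smaller. □

## VI. Conclusion

The stability of decentralized RTIs follows from three short computations. The dSQP Jacobian is a power of the ADMM iteration matrix, identity (15) makes these powers decay, and the invariance inequalities (9)–(10) contract in two steps. Together they recover [1, Thm. 2] with its explicit constants and show that one of its sampling restrictions is redundant.
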